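# DECOUPLING WITH CONSTRAINTS FOR MATROIDS AND SUBMODULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

An inequality of de la Peña compares the probability that all the events of an adapted sequence occur with the corresponding probability for the decoupled tangent sequence. We ask what remains true when the events that occur need only span a finite matroid of rank $r$. We prove that the probability that they span, while the decoupled events have conditional probability at most $u$ of spanning, is at most $P(U_1\cdots U_r\le u)$, where the $U_j$ are independent and uniform on $[0,1]$. This bound does not depend on the number of events, is sharp for every matroid, and characterizes matroids among families of $r$-element sets. The same bound holds for failure to span. We also find the sharp decoupling constant, $r!$, for the probability that $r$ adapted random elements form a base. Finally, we obtain exponential decoupling inequalities with constraints for monotone submodular functions, with the best constants in the exponents.

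*Key words and phrases.* Decoupling, tangent sequences, matroids, reliability, submodular functions, ratios.

## 0. Introduction.

Given an adapted sequence of events, record the conditional probability of each event given its past, and then run independent trials with these probabilities. The result is the decoupled tangent sequence. De la Peña (1999) proved a sharp inequality comparing the intersections of the two sequences. It allows an arbitrary constraint on the original path.

In the language of reliability, an intersection is a series system, which works only when every component does. This paper asks which systems with redundancy admit such an inequality. One can write the event that the system works as a union of intersections, but this costs a factor that grows with the number of intersections. In general such a loss is unavoidable.

We show that for matroids the loss depends only on the rank $r$, and we determine it exactly. It is governed by the law of a product of $r$ independent uniform variables, the law used in Fisher's (1932) rule for combining tests. Conversely, this inequality fails for every other system whose minimal working sets have $r$ elements.

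As an illustration, suppose that the edges of a graph on $r+1$ vertices are tested, in any adaptive way, until the successful tests connect the graph, and that this happens almost surely. Then an independent rerun of the same tests connects the graph with probability at least $2^{-r}$. Moreover, the number of components it leaves is stochastically at most $1+\mathrm{Bin}(r,1/2)$.

Unions of events, which correspond to rank one, are classical in decoupling theory; see Kwapień and Woyczyński (1992). For general matroids, the closest results we know concern stochastic probing, where the decoupled sequence appears as the "random walk strategy." Improving on Gupta, Nagarajan and Singla (2017), Bradac, Singla and Zuzic (2019) showed that decoupling retains at least half the mean of a nonnegative monotone submodular function, such as a matroid rank. For $r\ge2$ this gives no lower bound on the probability of spanning, and it does not allow constraints. Theorem 1.3 and Theorem 6.1 are distributional and exponential versions of their result. Our main proof also draws on reliability bounds of Polesskii (1990, 1993) for independent components.

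Section 1 states the results on events, and Section 2 collects background. Section 3 contains the main tool, a predictable coloring of the events with $r$ colors. Section 4 gives the proofs and the examples showing sharpness. Sections 5 and 6 treat random bases and submodular functions, and they do not use Sections 3 and 4.

## 1. New inequalities for dependent events.

Let $\{\mathscr F_i\}$ be a filtration, let $\mathscr G=\sigma(\bigcup\mathscr F_i)$, let $D_i\in\mathscr F_i$ and put $p_i=P(D_i\mid\mathscr F_{i-1})$. The decoupled events $E_i$ are independent given $\mathscr G$, with $P(E_i\mid\mathscr G)=p_i$. Our starting point is the following result [de la Peña (1999), Theorem 3.1 and Corollary 3.4].

**THEOREM 1.1.** *If $A\in\mathscr G$, $P(A)>0$ and $A\subset\bigcap_{i\le n}D_i$, then*
$$P(A)\le P\Big(\bigcap_{i\le n}E_i\Bigm|A\Big).\tag{1.1}$$

Let $X$ be a finite set and let $\mathscr B$ be a nonempty family of $r$-element subsets of $X$, with $r\ge1$. A subset of $X$ *spans* if it contains a member of $\mathscr B$. A *labeled sequence* is a finite or infinite sequence $\{D_i\}$ as above, together with $\mathscr F_{i-1}$-measurable labels $x_i\in X$. Labels may repeat. Set
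$$S=\{x_i: D_i\text{ occurs}\},\qquad T=\{x_i:E_i\text{ occurs}\},\qquad Q=P(T\text{ spans}\mid\mathscr G).$$
Theorem 1.1 concerns the case $X=\{1,\dots,n\}$, $x_i=i$, $\mathscr B=\{X\}$.

Let $U_1,\dots,U_r$ be independent and uniform on $[0,1]$, and let $W=U_1\cdots U_r$. For $0<u\le 1$, write
$$F_r(u)=P(W\le u)=u\sum_{j=0}^{r-1}\frac{\log^j(1/u)}{j!}.$$

**THEOREM 1.2A.** *Let $\mathscr B$ be the family of bases of a matroid of rank $r$. Then, for every labeled sequence and all $0<u\le1$,*
$$P(S\text{ spans},\ Q\le u)\le F_r(u)\tag{1.2}$$
*and*
$$P(S\text{ does not span},\ 1-Q\le u)\le F_r(u).\tag{1.3}$$
*For each $u$, the bound (1.2) is best possible for every matroid, and (1.3) is best possible over the class of matroids of rank $r$.*

With constraints, the result takes the following form.

**THEOREM 1.2B.** *Under the same assumptions, let $A\in\mathscr G$ be an event of positive probability on which $S$ spans. Define $u$ by $P(A)=F_r(u)$. Then*
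$$P(A,\ T\text{ spans})\ge2^{-r}F_r(u^2),\tag{1.4}$$
*and, for all $0<\theta<1$,*
$$P(A)\le(1-\theta)^{-r}P(T\text{ spans}\mid A)^{\theta}.\tag{1.5}$$
*Both statements also hold with "spans" replaced throughout by "does not span."*

**REMARK 1.1.** Example 4.1 shows that (1.4) is sharp for every matroid. When $r\ge2$, the ratio $F_r(u)^2/F_r(u^2)$ is unbounded as $u\to0$. Hence no finite constant permits $\theta=1$ in (1.5).

The next result compares the ranks $\rho(S)$ and $\rho(T)$.

**THEOREM 1.3.** *For every matroid on $X$, every labeled sequence and all positive integers $m,k$,*
$$P\big(\rho(S)\ge m,\ \rho(T)<k\big)\le P\big(\mathrm{Bin}(m,1/2)<k\big).\tag{1.6}$$

The matroid assumption in Theorem 1.2A is necessary.

**THEOREM 1.4.** *For a nonempty family $\mathscr B$ of $r$-element subsets of $X$, the following are equivalent.*

(a) *$\mathscr B$ is the family of bases of a matroid.*

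(b) *Inequality (1.2) holds for all labeled sequences and all $u$.*

(c) *$P(T\text{ spans})\ge2^{-r}$ for every labeled sequence for which $S$ spans almost surely.*

**REMARK 1.2.** For general families there is no nontrivial bound in terms of $r$ and $u$ alone. Let $\mathscr B$ consist of $N$ disjoint pairs $\{y_k,z_k\}$. Test $y_1,y_2,\dots$ once each, with success probability $u$. At the first success, say at $y_k$, add a sure event labeled $z_k$ and stop. With probability $1-(1-u)^N$, the set $S$ spans and $Q=u$.

## 2. Decoupled sequences and matroids.

**DEFINITION 2.1.** Let $\{d_i\}$ be an adapted sequence with values in a finite set, and let $\mu_i$ be the conditional law of $d_i$ given $\mathscr F_{i-1}$. A *decoupled version* of $\{d_i\}$ is a sequence $\{e_i\}$ whose terms are, given $\mathscr G$, independent with laws $\mu_i$.

Such a sequence exists on an extension of the probability space, since each $e_i$ can be sampled from $\mu_i$ using a fresh uniform variable. For events, we apply the definition to their indicators.

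**DEFINITION 2.2.** The family $\mathscr B$ is the family of *bases of a matroid* if, for all $B_1,B_2\in\mathscr B$ and $x\in B_2\setminus B_1$,
$$(B_1\setminus\{y\})\cup\{x\}\in\mathscr B\quad\text{for some }y\in B_1\setminus B_2.\tag{2.1}$$

Subsets of bases are *independent*. The *rank* $\rho(C)$ is the largest size of an independent subset of $C$. The *closure* of $C$ is $\mathrm{cl}(C)=\{x:\rho(C\cup\{x\})=\rho(C)\}$, and it has the same rank as $C$. Sets equal to their closure are *flats*, and flats of rank $r-1$ are *hyperplanes*. We use the following standard facts [Oxley (2011)].

- Nested flats of equal rank coincide.
- Intersections of flats are flats, and every proper flat is an intersection of hyperplanes.
- If $I$ and $I'$ are independent, then $I$ can be enlarged to an independent set by $(|I'|-|I|)^+$ points of $I'$.
- The truncation $\min(\rho,m)$ is the rank function of a matroid.

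**EXAMPLE 2.1.** To *test $y$ to success* is to use events labeled $y$, each of conditional probability $p$, until one occurs. The number $N$ of events used is geometric. Given $\mathscr G$, at least one of the corresponding decoupled events occurs with probability $q_y=1-(1-p)^N$. We have $\mathbb Eq_y=1/(2-p)$, and $q_y$ converges in law to a uniform variable as $p\to0$.

## 3. Reduction to a series system.

We will color the events so that the matroid can be compared with $r$ separate components, one for each color. Each color must be chosen before the outcome of its event is known, and it must never be used again after a success. The statement is deterministic, with $\delta_i$ standing for the indicator of $D_i$.

**THEOREM 3.1.** *Fix a matroid of rank $r$. Consider triples $(x_i,p_i,\delta_i)\in X\times[0,1]\times\{0,1\}$, $i\le n$, with $\delta_i=1$ whenever $p_i=1$. Put $S_i=\{x_k:k\le i,\ \delta_k=1\}$.*

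*There is a Borel rule choosing $c_i\in\{0,1,\dots,r\}$ from $x_i$ and the preceding triples, with the properties below. A color $j\ge1$ is called open until a step with $c_i=j$ and $\delta_i=1$, and closed afterward.*

(a) *If $x_i\in\mathrm{cl}(S_{i-1})$, then $c_i=0$. Otherwise $c_i$ is an open color. In particular, exactly $\rho(S_i)$ colors are closed after step $i$.*

(b) *Let $q_j=1-\prod_{i\le n:\,c_i=j}(1-p_i)$. Run independent trials with success probabilities $p_i$, and let $T$ be the set of labels of the successes. Then $\rho(T)$ is stochastically at least a sum of independent Bernoulli variables with means $q_1,\dots,q_r$. In particular,*
$$P(T\text{ spans})\ge q_1\cdots q_r.\tag{3.1}$$

The proof packs the labels greedily into independent sets, in the manner of Nagamochi and Ibaraki (1992) and Karger (1998). Here the packing is carried out modulo the successes found so far, which is what yields (a). Polesskii (1990, 1993) showed, for equal probabilities, that a packing into independent sets gives a product bound of the type (3.1). We prove the version that we need.

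**PROOF.** *The construction.* Put $a_i=-\log(1-p_i)\in[0,\infty]$. At each stage, the *level* $\ell_j$ of a color $j\ge1$ is the sum of the $a_k$ assigned to it so far. Open colors have finite levels.

An index $k$ with $c_k\ge1$ occupies the interval $[w_k,w_k+a_k)$, where $w_k$ is the level of its color just before step $k$. The intervals of color $j$ therefore partition $[0,\ell_j)$. For $0\le s<\infty$, let $I_s$ be the set of indices whose intervals contain $s$. Writing $S$ for the current set of successful labels, put
$$R_s=\mathrm{cl}\big(S\cup\{x_k:k\in I_s\}\big).$$
Along with (a), we maintain three properties.

(i) For each $s$, the labels $x_k$, $k\in I_s$, are distinct and form an independent set.

(ii) $R_s\supset R_t$ whenever $s\le t$.

(iii) $\rho(R_s)=\rho(S)+\#\{j\text{ open}:\ell_j>s\}$ for each $s$.

These hold initially. Suppose they hold before step $i$, and write $x=x_i$. If $x\in\mathrm{cl}(S)$, set $c_i=0$. None of the flats or levels changes.

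Suppose that $x\notin\mathrm{cl}(S)$. There are then $r-\rho(S)\ge1$ open colors. At the largest open level, (iii) gives $R_s=\mathrm{cl}(S)$, which omits $x$. Let $w$ be the smallest open level with $x\notin R_w$. We claim that
$$x\in R_s\quad\text{if and only if}\quad s<w.\tag{3.2}$$
For $s\ge w$, property (ii) gives $x\notin R_s$. If $s$ is below all the open levels, then (iii) gives $R_s=X$. For any other $s<w$, let $v$ be the largest open level not exceeding $s$. By (ii) and (iii), $R_s$ and $R_v$ are nested flats of equal rank, so they coincide. Since $v<w$, we have $x\in R_v$. This proves (3.2).

Let $c_i=j$ be the first open color at level $w$, and put $w'=w+a_i$. We update the state in two stages.

First, raise $\ell_j$ to $w'$ and add $i$ to $I_s$ for $w\le s<w'$. For these $s$ we have $x\notin R_s$. Hence (i) is preserved, and both sides of (iii) increase by one. By (3.2), the new flats are $\mathrm{cl}(R_s\cup\{x\})$ for all $s<w'$ and $R_s$ for $s\ge w'$. They are nested, and they contain $x$ exactly when $s<w'$.

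Second, if $\delta_i=1$, add $x$ to $S$ and close $j$. Every flat $R_s$ is replaced by $\mathrm{cl}(R_s\cup\{x\})$, so (ii) is preserved. The rank of $S$ increases by one. For $s<w'$, the flat is unchanged and the count in (iii) decreases by one. For $s\ge w'$, the rank of the flat increases by one and the count is unchanged. Thus (iii) holds in both cases. This completes the construction and proves (a).

*Proof of* (b). We may discard the indices with $c_i=0$, since they can only enlarge $T$. The endpoints of the occupied intervals cut $[0,\max_j\ell_j)$ into half-open intervals $K_1,\dots,K_N$, which we list **from right to left**. On $K_h$, the set $I_s$ is a fixed set $I^h$, of size $m_h$, say. It contains exactly one index of each color whose final level exceeds $s$. Consequently, the set of colors represented in $I^h$ increases with $h$.

In round $h$, give each index in $I^h$ an independent trial with success probability $\pi_h=1-\exp\{-|K_h|\}$. Index $k$ succeeds in at least one round with probability $1-\exp\{-a_k\}=p_k$, independently of the other indices. So the rounds generate $T$.

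Let $Y_h$ be the rank of the labels that succeed in the first $h$ rounds, and let $Y'_h$ be the number of colors that succeed in those rounds. Every color that has already succeeded is represented in $I^h$. Hence $Y'$ is a Markov chain whose $h$th transition is
$$y\longmapsto y+\mathrm{Bin}\big((m_h-y)^+,\pi_h\big).\tag{3.3}$$

By (i), a maximal independent set of the labels found before round $h$ can be enlarged by $(m_h-Y_{h-1})^+$ labels from $I^h$. Each success among these labels raises the rank by one. Thus, given the earlier rounds, $Y_h$ is stochastically at least the variable in (3.3) with $y=Y_{h-1}$.

The law in (3.3) is stochastically increasing in $y$. Indeed, for $y<m_h$, raising $y$ by one replaces a trial by a sure success. By induction, $Y_N$ is stochastically at least $Y'_N$. Finally, the colors succeed independently, with probabilities $q_j$. □

**REMARK 3.1.** Labels with distinct colors need not be independent in the matroid. The comparison in (b) is a comparison of laws.

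We now apply the rule along a labeled sequence. This is possible because, almost surely, $D_i$ occurs whenever $p_i=1$. Each color $c_i$ is then $\mathscr F_{i-1}$-measurable. Put
$$q_j(i)=1-\prod_{k\le i:\,c_k=j}(1-p_k).$$

**LEMMA 3.1.** *If $j$ is open after step $i$, let $\nu^+_{j,i}$ and $\nu^-_{j,i}$ both be the uniform law on $[q_j(i),1]$. If $j$ was closed at step $k\le i$, let them be the point masses at $q_j(k)$ and $q_j(k-1)$, respectively. For a bounded Borel function $\phi$ on $[0,1]^r$, put*
$$\Phi_i^\pm=\int\phi\,d\big(\nu^\pm_{1,i}\otimes\cdots\otimes\nu^\pm_{r,i}\big).$$
*If $\phi$ is nonincreasing in each variable, then $\mathbb E\Phi_n^+\le\mathbb E\phi(U_1,\dots,U_r)$. If $\phi$ is nondecreasing in each variable, the same bound holds for $\mathbb E\Phi_n^-$.*

**PROOF.** Condition on $\mathscr F_{i-1}$. Nothing changes if $c_i=0$. If $c_i=j\ge1$, only the $j$th factor changes. Write $q=q_j(i-1)$ and $q'=q_j(i)=q+(1-q)p_i$. Before the step, that factor is
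$$\mathrm{Unif}[q,1]=p_i\,\mathrm{Unif}[q,q']+(1-p_i)\,\mathrm{Unif}[q',1].$$
Its conditional mean after the step is the same mixture with $\mathrm{Unif}[q,q']$ replaced by a point mass. The mass sits at $q'$ for $\nu^+$ and at $q$ for $\nu^-$. Under the respective monotonicity assumption, this replacement cannot increase the integral. So $\Phi^\pm$ is a supermartingale, and its initial value is $\mathbb E\phi(U_1,\dots,U_r)$. □

## 4. Proofs of the theorems of Section 1.

**PROOF OF THEOREMS 1.2A AND 1.3.** Suppose first that there are $n$ events. Theorem 3.1(b) applies to the conditional law of $T$ given $\mathscr G$.

For (1.2), take $\phi(v)=1(v_1\cdots v_r\le u)$. If $S$ spans, all the colors are closed. If also $Q\le u$, then (3.1) gives $\prod_jq_j(n)\le u$, and so $\Phi_n^+=1$. Lemma 3.1 now gives (1.2).

For (1.3), take $\phi(v)=1(\prod_j(1-v_j)\le u)$. Suppose that $S$ does not span. Then $T$ also fails to span if none of the events $E_i$ with $x_i\notin\mathrm{cl}(S)$ occurs. For each such index, $c_i\ge1$ and $D_i$ did not occur. Therefore
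$$1-Q\ge\prod_{i:\ c_i\ge1,\ D_i\text{ fails}}(1-p_i)=\prod_{j=1}^r(1-z_j),$$
where $z_j$ is the smallest point in the support of $\nu^-_{j,n}$. If $1-Q\le u$, it follows that $\Phi_n^-=1$. Lemma 3.1 gives (1.3).

For (1.6), the cases $m>r$ and $k>m$ are trivial. By truncating the matroid, we may then assume that $m=r$. Let $\phi(v)$ be the probability that a sum of independent Bernoulli variables with means $v_1,\dots,v_r$ is less than $k$. When $S$ spans, Theorem 3.1(b) gives $P(\rho(T)<k\mid\mathscr G)\le\Phi^+_n$. The function $\phi$ is nonincreasing and affine in each variable. Hence $\mathbb E\Phi_n^+\le\phi(1/2,\dots,1/2)$, which proves (1.6).

For an infinite sequence, define $S_n,T_n,Q_n$ from the first $n$ events. Since $X$ is finite, $S_n=S$ and $T_n=T$ eventually, and $Q_n\uparrow Q$. Fatou's lemma gives (1.2) and (1.6). It also bounds the left side of (1.3) by $F_r(u')$ for every $u'\in(u,1]$, and we let $u'\downarrow u$. Sharpness is shown in the next two examples. □

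**EXAMPLE 4.1.** In any matroid, fix a base $B$ and test each of its elements to success. Then $S=B$ and $Q=\prod_{y\in B}q_y$. As $p\to0$, $Q$ converges in law to $W$. Thus (1.2) is attained in the limit. So is (1.4), with $A=\{Q\le u\}$, by the calculation (4.1) below. Testing only $m$ elements of $B$ does the same for (1.6), for each $m\le r$.

**EXAMPLE 4.2.** Fix $0<u<1$ and an integer $K\ge1$, and put $p=1-u^{1/K}$. Let $|X|=K+r-1$, and let all $r$-element sets be bases. Test distinct elements once each, with probability $p$, until there are $K$ failures or $r$ successes. In the first case, add a sure event for each of the $r-1$ elements that have not failed. Then $S$ does not span and $1-Q=(1-p)^K=u$. This case has probability $P(\mathrm{Bin}(K+r-1,p)<r)$, which tends to $F_r(u)$ as $K\to\infty$ by Poisson approximation.

**PROOF OF THEOREM 1.2B.** By (1.2), we have $P(A,\ Q>v)\ge F_r(u)-F_r(v)$. Since $-\log W$ has a gamma distribution,
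$$
\begin{aligned}
\mathbb E[Q1_A]&\ge\int_0^u\big(F_r(u)-F_r(v)\big)\,dv=\mathbb E[W1(W\le u)]\\
&=\int_{\log(1/u)}^\infty\frac{t^{r-1}\exp\{-2t\}}{(r-1)!}\,dt=2^{-r}F_r(u^2).
\end{aligned}\tag{4.1}
$$
This is (1.4). Integrating (1.2) also gives $\mathbb E[Q^{-\theta}1_A]\le\mathbb EW^{-\theta}=(1-\theta)^{-r}$. By Jensen's inequality, the left side is at least $P(A)\,\mathbb E[Q\mid A]^{-\theta}$, which proves (1.5). For failure to span, use (1.3) and $1-Q$ in the same way. □

**PROOF OF THEOREM 1.4.** We have shown that (a) implies (b). If (b) holds and $S$ spans almost surely, then $\mathbb EQ\ge\mathbb EW=2^{-r}$, which is (c).

Suppose that (a) fails, and choose $B_1,B_2,x$ violating (2.1). Put $I=B_1\cap B_2$, $m=r-|I|$ and $\varepsilon=1/(3r+1)$. Begin by testing each $y\in I$ to success, and set
$$\Pi=\prod_{y\in I}q_y,\qquad\Gamma=\{q_y\ge1-\varepsilon\text{ for all }y\in I\}.$$
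On $\Gamma$, test $x$ once, with probability $1/4$. If this test is made and succeeds, test the remaining $m-1$ elements of $B_2$ to success. In all other cases, test the $m$ elements of $B_1\setminus I$ to success. Then $S$ spans almost surely.

Write $\kappa=1/(2-p)\ge1/2$, and condition on $(q_y)_{y\in I}$. Outside $\Gamma$, the probability that $T$ spans is $\Pi\kappa^m$.

On $\Gamma$, if the test of $x$ succeeded, then $T\subset B_2$. It spans with probability $\Pi\kappa^{m-1}/4\le\Pi\kappa^m/2$.

On $\Gamma$, if the test of $x$ failed, then $T\subset B_1\cup\{x\}$. Because (2.1) fails, $T$ can span only if $T\supset B_1$ or $T=(B_1\setminus\{y\})\cup\{x\}$ with $y\in I$. The probability of this is at most
$$\Pi\kappa^m\Big(1+\frac14\sum_{y\in I}\frac{1-q_y}{q_y}\Big)\le\Pi\kappa^m\Big(1+\frac{r\varepsilon}{4(1-\varepsilon)}\Big)=\frac{13}{12}\,\Pi\kappa^m.$$

Since $\frac14\cdot\frac12+\frac34\cdot\frac{13}{12}=\frac{15}{16}$, we obtain
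$$P(T\text{ spans})\le\kappa^r-\frac{\kappa^m}{16}\,\mathbb E[\Pi1_\Gamma].$$
As $p\to0$, the right side tends to $2^{-r}-2^{-m-4}(\varepsilon-\varepsilon^2/2)^{|I|}<2^{-r}$. Hence (c) fails. □

## 5. Random bases.

So far, the label at each step was known before the outcome. We now allow it to be random, as for the rows of a square random matrix over a finite field. We consider exactly $r$ steps and use the notation of Definition 2.1.

**THEOREM 5.1.** *Let $d_1,\dots,d_r$ be adapted random elements of a finite matroid of rank $r$. Suppose that each $\mu_i$ is almost surely supported on a set of rank at most $k$, where $1\le k\le r$. If $A\in\mathscr G$ has positive probability and $d_1,\dots,d_r$ form a base on $A$, then*
$$P(A)\le k!\,k^{r-k}\,P(e_1,\dots,e_r\text{ form a base}\mid A).\tag{5.1}$$
*For all $k$ and $r$, there is an example with equality.*

For $k=r$ the support condition is vacuous and the constant is $r!$. The case $k=1$ contains Theorem 1.1: take $X=\{0,\dots,r\}$, the single base $\{1,\dots,r\}$, and $d_i=i1_{D_i}$.

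The proof uses a matroid form of the bound of Benczúr and Karger (1996) on sums of inverse edge connectivities.

**LEMMA 5.1.** *Let $L$ be a flat and let $\mu$ be a probability on $X$ with support $C$. For $x\in C\setminus L$, let $\gamma(x)$ be the minimum of $\mu(X\setminus H)$ over hyperplanes $H\supset L$ that omit $x$. Then*
$$\sum_{x\in C\setminus L}\frac{\mu(x)}{\gamma(x)}\le\rho(L\cup C)-\rho(L).$$

**PROOF.** Note that $\gamma(x)\ge\mu(x)>0$. Start with the flat $M=\mathrm{cl}(L\cup C)$. As long as $M$ meets $C\setminus L$, choose a point $x$ of this intersection minimizing $\gamma$, and a hyperplane $H$ attaining $\gamma(x)$. The points of $(M\cap C)\setminus H$ contribute at most $\mu(X\setminus H)/\gamma(x)=1$ to the sum. Now replace $M$ by $M\cap H$, which is a flat of smaller rank containing $L$. This can be done at most $\rho(L\cup C)-\rho(L)$ times. □

**PROOF OF THEOREM 5.1.** Let $\gamma_i$ be the function of Lemma 5.1 for $\mu_i$ and $L=\mathrm{cl}\{d_1,\dots,d_{i-1}\}$. Set $Z_i=1/\gamma_i(d_i)$ if $\{d_1,\dots,d_i\}$ has rank $i$, and $Z_i=0$ otherwise. The lemma gives $\mathbb E(Z_i\mid\mathscr F_{i-1})\le\min(k,r-i+1)$. Hence $\mathbb E\prod_iZ_i\le k!\,k^{r-k}$.

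Define
$$h_i=P(d_1,\dots,d_i,e_{i+1},\dots,e_r\text{ form a base}\mid\mathscr G).$$
Whenever this list is a base, deleting $d_i$ leaves a set whose closure is a hyperplane containing $d_1,\dots,d_{i-1}$ and omitting $d_i$. Given $\mathscr G$ and $e_{i+1},\dots,e_r$, the element $e_i$ falls outside this hyperplane with probability at least $\gamma_i(d_i)$. Thus, on $A$, we have $h_{i-1}\ge\gamma_i(d_i)h_i$ and $h_r=1$. By Jensen's inequality,
$$\frac{P(A)}{\mathbb E[h_0\mid A]}\le\mathbb E[h_0^{-1}1_A]\le\mathbb E\prod_{i=1}^rZ_i\le k!\,k^{r-k}.$$
This is (5.1).

For equality, let $X=\{1,\dots,r\}$ be the only base and let $A=\Omega$. Choose $d_i$ uniformly among the first $\min(k,r-i+1)$ elements not yet chosen. Then $e_i\in\{d_i,\dots,d_r\}$. By backward induction, the $e_i$ form a base only if $e_i=d_i$ for every $i$. This has probability $1/(k!\,k^{r-k})$. □

## 6. Submodular functions and ratios.

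For sums of real variables, Corollary 3.1 of de la Peña (1999) states that
$$\mathbb Eg\exp\Big\{\lambda\sum d_i\Big\}\le\sqrt{\mathbb Eg^2\exp\Big\{2\lambda\sum e_i\Big\}}$$
for nonnegative functions $g$ of the original sequence. We now find the analogue for submodular functions.

Let $f$ be a monotone submodular function on the subsets of the finite set $X$, with $f(\varnothing)=0$. Thus $f$ is nondecreasing, and $f(B\cup C)-f(B)$ is nonincreasing in $B$ for each $C$. Let $d_1,\dots,d_n$ be arbitrary adapted random subsets of $X$, with decoupled version $e_1,\dots,e_n$. Put
$$S_i=d_1\cup\dots\cup d_i,\qquad T_i=e_1\cup\dots\cup e_i,\qquad S=S_n,\qquad T=T_n.$$

**THEOREM 6.1.** *For all $\lambda>0$ and all $\mathscr G$-measurable $g\ge0$,*
$$\mathbb Eg\exp\{\lambda f(S)\}\le\sqrt{\mathbb Eg^2\exp\{4\lambda f(T)\}}\tag{6.1}$$
*and*
$$\mathbb Eg\exp\{-\lambda f(S)\}\le\sqrt{\mathbb Eg^2\exp\{-\lambda f(T)\}}.\tag{6.2}$$
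*On the right sides, $4\lambda$ cannot be replaced by $c\lambda$ with a universal $c<4$, nor $-\lambda$ by $-c\lambda$ with a universal $c>1$.*

Taking $g=1$ and letting $\lambda\to0$ in (6.1) recovers the inequality $\mathbb Ef(S)\le2\mathbb Ef(T)$ of Bradac, Singla and Zuzic (2019). We borrow from them the idea of measuring increments over $S_{i-1}\cup T_{i-1}$.

**PROOF.** We will show that
$$\mathbb E\frac{\exp\{f(S)\}}{\mathbb E(\exp\{2f(T)\}\mid\mathscr G)}\le1,\qquad\mathbb E\frac{\exp\{-2f(S)\}}{\mathbb E(\exp\{-f(T)\}\mid\mathscr G)}\le1.\tag{6.3}$$
Apply these to $2\lambda f$ and $\lambda f$, respectively. Then (6.1) and (6.2) follow from the Cauchy–Schwarz inequality, as in de la Peña's argument.

For the first inequality in (6.3), set
$$\Delta_i(C)=f(S_{i-1}\cup T_{i-1}\cup C)-f(S_{i-1}\cup T_{i-1}),$$
$$\alpha=\sum_i\Delta_i(d_i),\qquad\beta=\sum_i\Delta_i(e_i),\qquad M=\prod_i\int\exp\{\Delta_i\}\,d\mu_i.$$
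Submodularity gives $f(S)\le f(S\cup T)\le\alpha+\beta$ and $\beta\le f(T)$.

The conditional law of $(e_1,\dots,e_i)$ given $\mathscr G$ is $\mu_1\otimes\dots\otimes\mu_i$, which is $\mathscr F_{i-1}$-measurable. It follows that, given $\mathscr F_{i-1}$ and $e_1,\dots,e_{i-1}$, the pair $(d_i,e_i)$ has law $\mu_i\otimes\mu_i$. Successive conditioning therefore gives
$$\mathbb E\big[\exp\{\alpha+\beta\}M^{-2}\big]=1.\tag{6.4}$$
Next, given $\mathscr G$, integrate out $e_n,\dots,e_1$ in that order. This gives $\mathbb E(\exp\{\beta\}M^{-1}\mid\mathscr G)=1$. By the conditional Cauchy–Schwarz inequality,
$$1\le\mathbb E(\exp\{2\beta\}\mid\mathscr G)\,\mathbb E(M^{-2}\mid\mathscr G).$$
Since $\beta\le f(T)$ and $f(S)$ is $\mathscr G$-measurable, we obtain
$$\frac{\exp\{f(S)\}}{\mathbb E(\exp\{2f(T)\}\mid\mathscr G)}\le\mathbb E\big(\exp\{f(S)\}M^{-2}\mid\mathscr G\big)\le\mathbb E\big(\exp\{\alpha+\beta\}M^{-2}\mid\mathscr G\big).$$
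Now take expectations and use (6.4).

For the second inequality, let $\Delta_i'(C)=f(S_{i-1}\cup C)-f(S_{i-1})$. Then $f(S)=\sum_i\Delta'_i(d_i)$ and $f(T)\le f(S\cup T)\le f(S)+\sum_i\Delta'_i(e_i)$. Hence
$$\frac{\exp\{-2f(S)\}}{\mathbb E(\exp\{-f(T)\}\mid\mathscr G)}\le\prod_{i=1}^n\frac{\exp\{-\Delta'_i(d_i)\}}{\int\exp\{-\Delta'_i\}\,d\mu_i},$$
and the product has mean one.

It remains to show that the constants are best possible. With $g=1$ and $\lambda\to0$, the modified inequalities would imply $\mathbb Ef(S)\le(c/2)\mathbb Ef(T)$ and $\mathbb Ef(S)\ge(c/2)\mathbb Ef(T)$, respectively. Let $f$ be cardinality.

For the first, test one point to success. For the second, test distinct points once each, with probability $p$, until the first success, and then repeat the successful point with probability one. Cut both procedures off after $n$ steps. As $n\to\infty$, we have $\mathbb Ef(S)\to1$ in both cases, while $\mathbb Ef(T)$ tends to $1/(2-p)$ and $2-p$, respectively. Letting $p\to0$ forces $c\ge4$ in the first case and $c\le1$ in the second. □

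We end with an inequality for the ratio of $f(S)$ to $V=\mathbb E(f(T)\mid\mathscr G)$. The normalizer $V$ is a function of the conditional laws $\mu_1,\dots,\mu_n$, as is the conditional variance in the ratio inequalities for martingales.

**COROLLARY 6.1.** *Assume in addition that $f(d_i)\le1$ almost surely for all $i$, and let $h(x)=x\log x-x+1$. Let $A\in\mathscr G$ have positive probability. Suppose that either $x>1$ and $f(S)\ge2xV$ on $A$, or $0<x<1$ and $f(S)\le xV/2$ on $A$. Then*
$$P(A)\le\mathbb E\big[\exp\{-h(x)V\}\mid A\big].\tag{6.5}$$

**PROOF.** We use a theorem of Boucheron, Lugosi and Massart (2000). Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be a function of all but the $i$th. If $0\le Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le Z$, then
$$\log\mathbb E\exp\{tZ\}\le(\exp\{t\}-1)\,\mathbb EZ\qquad\text{for all real }t.$$
Following Vondrák (2010), we apply this, given $\mathscr G$, to $Z=f(T)$ and $Z_i=f(\bigcup_{k\ne i}e_k)$. The hypotheses hold because
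$$0\le Z-Z_i\le f(T_i)-f(T_{i-1})\le f(e_i)\le1.$$
With $t=\log x$, we obtain $\mathbb E(\exp\{tf(T)\}\mid\mathscr G)\le\exp\{(x-1)V\}$.

If $x>1$, apply the first inequality in (6.3) to $tf/2$. If $x<1$, apply the second to $-tf$. In either case, restricting the expectation to $A$ gives $\mathbb E[\exp\{h(x)V\}1_A]\le1$. Jensen's inequality then yields (6.5). □
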